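# ORACLE LOWER BOUNDS FOR TROPICAL SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tropical support vector machine can be trained by repeatedly evaluating the tropical projections onto the two classes. We study how many evaluations are necessary. Let $d\ge4$ be the dimension and $\kappa\ge 6$ the ratio of the radius of the data to the guaranteed margin. We show that a deterministic algorithm which sees the data only through these projections needs $\Omega(d\log(1+\kappa/d))$ evaluations in the worst case. This is optimal up to constant factors for $\kappa\le d$, and for $\kappa\ge d^{1+\delta}$ with $\delta>0$ fixed. In between, it is optimal up to a factor $O(\log d)$. For randomized algorithms and large $\kappa/d$, we prove the same bound divided by $\log d$. Our construction also applies to sup-norm contractions of $[0,1]^n$ with ratio $1-\varepsilon$. For $\varepsilon\le \min(n^{-1-\delta},1/24)$, it shows that the $O(n\log(1/\varepsilon))$ queries used by Chen, Li and Yannakakis to find an $\varepsilon$-fixed point are optimal among deterministic algorithms, even for order-preserving maps.

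## 1. Introduction

**Motivation and context.** Tropical support vector machines (SVMs) go back to Gärtner and Jaggi [9]. Allamigeon, Gaubert, Boïté and Molfessis [2] express their margin through the spectral radius of a Shapley operator, which they approximate by Krasnoselskii–Mann iteration. This iteration reads the data only through the tropical projections onto the two classes, and each evaluation takes one pass over the dataset. We ask how far the number of evaluations can be reduced if the iteration is replaced by an arbitrary algorithm.

Let $\kappa$ be the ratio of radius to margin. The estimate of Baillon and Bruck (1996) [4] gives $O(\kappa^2)$ evaluations for Krasnoselskii–Mann iteration, and value iteration needs $O(\kappa)$ (Allamigeon et al., 2022) [3]. Chen, Li and Yannakakis (2025) [6] find an $\varepsilon$-fixed point of a sup-norm contraction of $[0,1]^n$ with $O(n\log(1/\varepsilon))$ queries, which leads to $O(d\log\kappa)$ evaluations in dimension $d$. Order-preserving contractions are studied by Batziou et al. (2025) [5].

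Lower bounds of order $1/\varepsilon$ in high dimension are known for Mann iterations (Contreras and Cominetti, 2023) [7], and for methods that stay in the span of their past residuals (Lee and Ryu, 2025) [12]. They leave other algorithms unconstrained. The lower bounds for Brouwer [11] and Tarski [8, 13] fixed points concern maps that need not be nonexpansive.

The closest work is the recent preprint [18], which gives deterministic lower bounds for weakly contractive maps in $\ell_p$ norms, including $p=\infty$. It attaches one map to each point of a grid and counts the leaves of a decision tree. Having seen only part of it, we do not quote its bounds. Our randomized bound is a count of the same kind, whereas our main bound uses a different argument.

**The tropical separation problem with an oracle.** We write $[d]=\{1,\dots,d\}$. The largest and smallest entries of a vector $x$ are $\max x$ and $\min x$, and its Hilbert seminorm is $\|x\|_H=\max x-\min x$. Maxima and minima of several vectors are entrywise, as are all inequalities, including strict ones. Scalars are identified with constant vectors.

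A dataset of radius $R$ consists of two finite nonempty sets $X^+,X^-\subset\mathbb R^d$ whose points satisfy $\|x\|_H\le R$. A vector $a\in\mathbb R^d$ is a *separating apex with margin* $\nu>0$ if the sectors can be partitioned as $[d]=I^+\sqcup I^-$ so that

$$(x-a)_i\le\max(x-a)-\nu\qquad\text{for all }x\in X^\pm,\ i\in I^\mp .$$

One may also leave empty sectors unassigned, as in [2]. This makes no difference here, since the corresponding coordinates of $a$ can be raised until any assignment works.

The tropical projections onto the classes, and their diagonal-free variants, are

$$P^\pm(q)_i=\max_{x\in X^\pm}\Big(x_i+\min_{k}(q_k-x_k)\Big),\qquad P^{\pm,\mathrm{DF}}(q)_i=\max_{x\in X^\pm}\Big(x_i+\min_{k\ne i}(q_k-x_k)\Big).$$

A *query* at $q\in\mathbb R^d$ returns these four vectors exactly. An algorithm knows $d$, $R$ and a number $\gamma>0$. It chooses its queries adaptively, and its other computations are free. It must return a separating apex whenever one with margin $\gamma$ exists. We set $\kappa=R/\gamma$, and denote by $Q(d,\kappa)$ the least worst-case number of queries of a deterministic algorithm.

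**Contribution.** We prove that there is an absolute constant $c>0$ such that, for $d\ge4$ and $\kappa\ge6$,

$$c\,d\log\Big(1+\frac\kappa d\Big)\ \le\ Q(d,\kappa)\ \le\ \min\big(\lceil2\kappa\rceil,\ 2d\log_2(24\kappa)+1\big).\tag{1.1}$$

The lower bound is our main result (Proposition 8). The upper bounds follow from the methods of [3] and [6], and we include their proofs. Hence, for every fixed $\delta>0$,

$$Q(d,\kappa)=\Theta(\kappa)\quad\text{if }\kappa\le d,\qquad\qquad Q(d,\kappa)=\Theta(d\log\kappa)\quad\text{if }\kappa\ge d^{1+\delta}.$$

In the second regime, training costs as much as $d$ successive binary searches, although every query returns $4d$ real numbers. The lower bound also holds for testing separability, and the hard datasets have only $O(d^2\log\kappa)$ points.

Proposition 9 gives the weaker bound for randomized algorithms, and Proposition 12 transfers the deterministic bound to contractions. These results concern the oracle model. They do not restrict algorithms that read the data matrix, such as the quasipolynomial algorithm for mean payoff games announced in [17].

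## 2. Shapley operators and interpolation

A map $G:\mathbb R^n\to\mathbb R^n$ is a *Shapley operator* if it preserves the order and commutes with the addition of constants. It then satisfies

$$G(a)+\min(y-a)\le G(y)\le G(a)+\max(y-a)\qquad(a,y\in\mathbb R^n),\tag{2.1}$$

so it is nonexpansive in the sup-norm. Following [2], we attach to a dataset the Shapley operator $T=\min(P^+,P^-)$. We use its link with the margin in the following form.

**Proposition 1.** *A vector $a$ is a separating apex with margin $\nu>0$ if and only if $T(a)\le a-\nu$. In that case $T(a)$ is also a separating apex with margin $\nu$, and $\|T(a)\|_H\le R$.*

*Proof.* We have
$$P^\pm(a)_i-a_i=\max_{x\in X^\pm}\big((x-a)_i-\max(x-a)\big).$$
So $i$ may be placed in $I^\mp$ exactly when $P^\pm(a)_i\le a_i-\nu$, which proves the equivalence. Applying $T$ gives $T(T(a))\le T(a)-\nu$. Finally, the set $\{x:\|x\|_H\le R\}$ is stable under maxima, minima and the addition of constants, so it contains $T(a)$. $\square$

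We shall build an operator while answering the queries, as in the resisting oracle method of Nemirovski and Yudin [16]. A *transcript* $\mathcal H$ is a finite list of pairs $(a,b)\in\mathbb R^n\times\mathbb R^n$ with $a-1\le b\le a$. Its *envelopes* are the Shapley operators

$$L(y)=\max\Big(y-1,\ \max_{(a,b)\in\mathcal H}\big(b+\min(y-a)\big)\Big),\qquad U(y)=\min\Big(y,\ \min_{(a,b)\in\mathcal H}\big(b+\max(y-a)\big)\Big).$$

They are analogues of McShane's Lipschitz extensions [14]. We call $\mathcal H$ *consistent* if $L\le U$. The empty transcript is consistent.

**Proposition 2.** *Let $\mathcal H$ be consistent. Then $L(a)=b$ for every $(a,b)\in\mathcal H$. Moreover, appending any pair $(a,b)$ with $L(a)\le b\le U(a)$ gives a consistent transcript.*

*Proof.* For $(a,b)\in\mathcal H$ we have $b\le L(a)\le U(a)\le b$. For a new pair, we have $a-1\le b\le a$, and (2.1) gives
$$L(y)\le b+\max(y-a),\qquad b+\min(y-a)\le U(y).$$
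Together with $L\le U$ and $\min(y-a)\le\max(y-a)$, this shows that the new envelopes are ordered. $\square$

## 3. A resisting oracle

In this section $n\ge2$, and an algorithm searches for a vector $a$ with $G(a)<a$ by querying a Shapley operator $G$. We want every query to fail, while keeping a solution of $G(z)=z-1$ inside a prescribed cube.

### 3.1. Answering with a set of sectors.

At each query we choose a set of coordinates. We give the largest consistent answer on this set and the smallest one elsewhere.

---

**Algorithm 1** Resisting oracle

1. **input:** a number of rounds $t$ and a rule for choosing subsets of $[n]$
2. $\mathcal H:=$ the empty transcript
3. **for** $s=1,\dots,t$ **do**
4. &emsp;receive the query $a^s$ and choose $I^s\subset[n]$
5. &emsp;$b^s_i:=U(a^s)_i$ for $i\in I^s$, and $b^s_i:=L(a^s)_i$ for $i\notin I^s$
6. &emsp;answer $b^s$, append $(a^s,b^s)$ to $\mathcal H$, and update $L$ and $U$
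7. **return** $\mathcal H$

---

By Proposition 2, the final operator $L$ agrees with all the answers. For a vector $w$, define
$$\operatorname{Top}(w)=\{i: w_i>\max w-1\},\qquad\operatorname{Bot}(w)=\{i:w_i<\min w+1\}.$$
These sets are disjoint when $\|w\|_H\ge2$. We use the same notation for the restriction $w_D$ of $w$ to a nonempty set $D$ of coordinates. We say that $z$ *fits* $(a,I)$ if
$$\operatorname{Top}(z-a)\subset I\quad\text{and}\quad\operatorname{Bot}(z-a)\cap I=\emptyset .$$

**Proposition 3.** *If $z$ fits $(a^s,I^s)$ for all $s\le t$, then the final envelopes satisfy $L(z)=z-1$ and $U(z)=z$. Moreover, no query satisfies $b^s<a^s$.*

*Proof.* Both equalities hold for the empty transcript. Suppose that they hold before a round with data $a,I,b$, and let $w=z-a$. They persist if, for every $i$,
$$b_i+\min w\le z_i-1\qquad\text{and}\qquad b_i+\max w\ge z_i.\tag{3.1}$$

Let $i\in I$. Then $i\notin\operatorname{Bot}(w)$, so $b_i+\min w\le a_i+w_i-1=z_i-1$. By (2.1), we also have $b_i+\max w=U(a)_i+\max w\ge U(z)_i=z_i$.

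Let $i\notin I$. Then $i\notin\operatorname{Top}(w)$, so $b_i+\max w\ge(a_i-1)+(w_i+1)=z_i$. By (2.1), we also have $b_i+\min w=L(a)_i+\min w\le L(z)_i=z_i-1$.

This proves (3.1). At a coordinate where $w$ is largest, its second inequality reads $b_i\ge a_i$. $\square$

It remains to choose the sets $I^s$ so that a single point of a given cube fits all the rounds.

### 3.2. Large margins.

A first rule fixes one coordinate of this point in each round.

**Proposition 4.** *For $t\le n-1$, there is a rule such that, whatever the queries, some $z\in[0,2t]^n$ fits all $t$ rounds.*

*Proof.* In round $s$, let $j_s$ maximize $a^s_j$ among the indices outside $\{j_1,\dots,j_{s-1}\}$, and set $z_{j_s}=2(s-1)$. With $D=\{j_1,\dots,j_s\}$, choose
$$I^s=[n]\setminus\operatorname{Bot}\big((z-a^s)_D\big).$$
This uses only coordinates of $z$ that have already been set. After the last round, set the remaining coordinates to $2t$.

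Consider round $s$, and let $w=z-a^s$. Every $j\notin D$ satisfies $w_j\ge w_{j_s}+2$, and there is at least one such $j$. Thus $\operatorname{Bot}(w)=\operatorname{Bot}(w_D)$ and $\|w\|_H\ge2$. Hence $z$ fits $(a^s,I^s)$. $\square$

### 3.3. Small margins.

In a larger cube, we keep many candidates in the grid
$$Z=\{0\}\times\{0,2,\dots,2N-2\}^{n-1},$$
where $N$ is a positive integer.

If $\operatorname{Top}(z-a)$ and $\operatorname{Bot}(z-a)$ are singletons, then $z$ fits a uniformly random set $I$ with probability $1/4$, in every dimension. The difficulty is that the algorithm may arrange for most remaining candidates to have many nearly tied coordinates. We prevent this by passing to a box in which the candidates are well spread. This step is inspired by density restoration in communication complexity [10], and the estimate on ties is akin to the isolation lemma [15].

Let $M=40n$. A *box* is a nonempty product $C=C_1\times\dots\times C_n\subset Z$. We define the weight of a box and the *score* of a set $S\subset Z$ by
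$$\omega(C)=\prod_{i=1}^n\min\Big(|C_i|,\sqrt{M|C_i|}\Big),\qquad\sigma(S)=\max_C\frac{|S\cap C|}{\omega(C)} .$$

**Proposition 5.** *Let $S\subset Z$ satisfy $\sigma(S)>1$, and let $a\in\mathbb R^n$. There is a set $I\subset[n]$ such that the points of $S$ that fit $(a,I)$ form a set of score at least $\sigma(S)/8$.*

*Proof.* *Choice of a box.* Among the boxes attaining $\sigma(S)$, take one, $C$, that is minimal for inclusion. Let $N_i=|C_i|$. If $1<N_i\le M$, then fixing coordinate $i$ splits $C$ into $N_i$ boxes of weight $\omega(C)/N_i$. One of them attains $\sigma(S)$, contrary to minimality. Hence $[n]$ is the union of
$$D=\{i:N_i=1\}\qquad\text{and}\qquad F=\{i:N_i>M\}.$$
We have $1\in D$, and $F\neq\emptyset$ because $\sigma(S)>1$.

Let $z$ be uniform in $S\cap C$, and let $w=z-a$. The vector $w_D$ is constant. By the choice of $C$, every box $C'\subset C$ satisfies
$$\Pr(z\in C')\le\frac{\omega(C')}{\omega(C)}\le\prod_{i\in F}\sqrt{|C'_i|/N_i}.\tag{3.2}$$
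For $i\in F$, put $\varphi_i=(MN_i)^{-1/2}\le1/M$. By the first inequality in (3.2), $z_i$ takes any prescribed value with probability at most $\varphi_i$. Likewise, two distinct coordinates $i,j\in F$ take prescribed values with probability at most $\varphi_i\varphi_j$.

*Ties are rare.* We claim that, with probability at least $3/4$, the set $\operatorname{Top}(w)$ is either a singleton in $F$ or a subset of $D$. This can fail in two ways.

First, $\operatorname{Top}(w)$ may meet both $F$ and $D$. Then $|w_i-\max w_D|<1$ for some $i\in F$. For each $i$, this allows at most one value of the even integer $z_i$. So this case has probability at most $n/M$.

Second, $\operatorname{Top}(w)$ may contain two indices of $F$. The corresponding entries of $w$ then lie in $(v-2,v]$, where $v=\lceil\max w\rceil$. For every integer $v$, define
$$h(v)=\sum_{i\in F}\frac{|\{\zeta\in C_i:\ \zeta-a_i>v\}|}{N_i}.$$
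This function is nonincreasing and vanishes for large $v$. Let $E_v$ be the set of $i\in F$ such that $C_i-a_i$ meets $(v-2,v]$. Each of these intersections is a single point, so
$$h(v-2)-h(v)=\sum_{i\in E_v}\frac1{N_i}\le\frac nM<1.\tag{3.3}$$
For a given $v$, the probability that two entries of $w_F$ lie in $(v-2,v]$ is at most
$$\frac12\Big(\sum_{i\in E_v}\varphi_i\Big)^2\le\frac n{2M}\big(h(v-2)-h(v)\big),$$
by the Cauchy–Schwarz inequality. We sum this over the integers $v$ with $h(v)<6$. Within each parity class the differences telescope, and by (3.3) their sum is at most $7$. These values of $v$ therefore contribute at most $7n/M$.

It remains to bound the probability that $h(\lceil\max w\rceil)\ge6$. If $h$ never reaches $6$, it is zero. Otherwise, let $v^*$ be the largest integer with $h(v^*)\ge6$. The event implies $w_F\le v^*$, a condition that defines a sub-box of $C$ or the empty set. By (3.2) and the inequality $1-r\le e^{-r}$, its probability is at most
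$$e^{-h(v^*)/2}\le e^{-3}<1/20.$$

The total probability of failure is at most $8n/M+1/20=1/4$, as claimed. Changing the signs of $z$ and $a$ gives the same claim for $\operatorname{Bot}(w)$. So at least half of the points of $S\cap C$ satisfy both conclusions. We call these points *untied*.

*Choice of $I$.* Put each $i\in F$ in $I$ independently with probability $1/2$. Using one more fair coin, let $I\cap D$ be either $\operatorname{Top}(w_D)$ or $D\setminus\operatorname{Bot}(w_D)$.

Fix an untied point $z$. If $\operatorname{Top}(w)\subset D$, then $\operatorname{Top}(w)=\operatorname{Top}(w_D)$, and likewise for $\operatorname{Bot}$. There are three cases.

1. Both sets are singletons in $F$. They are distinct because $n\ge2$, so $z$ fits with probability $1/4$.
2. Exactly one set is a singleton in $F$. It suffices that the coin of this index and the coin of $D$ both fall correctly, which has probability $1/4$.
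3. Both sets lie in $D$. Any $i\in F$ then satisfies $\min w+1\le w_i\le\max w-1$, so the two sets are disjoint. Hence $z$ fits for either choice of $I\cap D$.

On average, at least $1/8$ of the points of $S\cap C$ fit $(a,I)$. Some set $I$ achieves this proportion, and the box $C$ then gives the required score. $\square$

We combine the two rules. Let
$$\tau(n,N)=\max\Big(\min(n-1,N),\ \Big\lfloor\frac{n-1}6\log_2\frac N{40n}\Big\rfloor\Big).$$

**Proposition 6.** *Let $n\ge2$, $N\ge1$ and $t\le\tau(n,N)$. There is a rule for Algorithm 1 such that, whatever the queries, some $z\in[0,2N]^n$ fits all $t$ rounds. Moreover, $\tau(n,N)\ge c_0\,n\log(1+N/n)$ for an absolute constant $c_0>0$.*

*Proof.* If $t\le\min(n-1,N)$, use Proposition 4. Otherwise $N>M$, and the box $Z$ gives
$$\sigma(Z)\ge(N/M)^{(n-1)/2}\ge8^t.$$
Starting from $S=Z$, apply Proposition 5 in each round and discard the points that do not fit. The score is at least $8$ before every round and at least $1$ at the end, so a point remains.

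If $N\ge10^4n$, the expression inside the floor exceeds $1$, and $\log_2(N/(40n))\ge\frac12\log_2(1+N/n)$. If $N<10^4n$, then $n\ln(1+N/n)\le\min(N,10n)\le20\min(n-1,N)$. The estimate on $\tau$ follows in both cases. $\square$

## 4. Lower bounds for binary classification

### 4.1. From operators to point clouds.

We now turn a transcript into a dataset, in the spirit of the correspondence between games and tropical polyhedra [1]. Care is needed to ensure that the projections reveal nothing beyond a few values of $L$.

**Proposition 7.** *Let $B\ge1$, and let $\mathcal H$ be a transcript whose pairs $(a,b)$ all satisfy $\|a\|_H\le B$. There is a dataset in $[-B,0]^{2n}$, with at most $n(|\mathcal H|+4)$ points, that has the following properties.*

1. *Every query $q$ can be answered from two values of $L$, and $T(q)$ can be computed from one. The evaluation points have Hilbert seminorm at most $B$, and the procedure depends only on $n$ and $B$.*
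2. *If $q$ is a separating apex and $T(q)=(\xi,y)\in\mathbb R^n\times\mathbb R^n$, then $\|y\|_H\le B$ and $L(y)<y$.*
3. *Let $\|z\|_H\le B-1$. If $L(z)=z-1$, there is a separating apex with margin $1/2$. If $L(z)=z$, there is no separating apex.*

*Proof.* Adding the same constant to $a$ and $b$ does not change $L$. So we may assume that $\max a=0$ in every pair. Let $o\in\mathbb R^n$ be the constant vector $-B$, and let $e_i(r)$ be obtained from $o$ by replacing its $i$-th entry with $\max(r,-B)$. With $i$ ranging over $[n]$ and $(a,b)$ over $\mathcal H$, take
$$X^+=\big\{(o,e_i(0)),\ (e_i(-1),e_i(0)),\ (e_i(b_i),a)\big\},\qquad X^-=\big\{(e_i(0),o),\ (e_i(0),e_i(0))\big\}.$$

We claim that, for $q=(\xi,y)$ with $\|q\|_H\le B$,
$$P^+(q)=\Big(\min\big(\xi,\ \max(L(y),\max y-B)\big),\ y\Big),\qquad P^-(q)=\big(\xi,\ \min(\xi,y)\big).\tag{4.1}$$
A data point $x$ contributes the vector $x+\min(q-x)\le q$ to its projection. Since $x$ has a zero entry and $\|q\|_H\le B$, the entries of $x$ equal to $-B$ can be ignored when computing $\min(q-x)$.

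The points $(o,e_i(0))$ show that the second block of $P^+(q)$ is $y$. In coordinate $i$ of the first block, the points of $X^+$ whose entry there is $-B$ contribute at most $\max y-B$, and some point $(o,e_j(0))$ attains this value. The other contributions are
$$\min(\xi_i,\,y_i-1)\qquad\text{and}\qquad\min\big(\xi_i,\ \max(b_i,-B)+\min(y-a)\big).$$
Since $-B+\min(y-a)\le\max y-B\le\xi_i$, the maximum of all these terms is the one given in (4.1).

For $P^-$, the points $(e_i(0),o)$ give the first block. The point $(e_i(0),e_i(0))$ contributes $\min(\xi_i,y_i)$ to coordinate $i$ of the second block. All other contributions to that coordinate are at most $\max\xi-B\le\min q$. This proves (4.1).

(1) For an arbitrary $q$, let $\bar q=\min(q,\min q+B)$. Then $\|\bar q\|_H\le B$, and $\min(q-x)=\min(\bar q-x)$ for all $x\in[-B,0]^{2n}$. So $P^\pm(q)=P^\pm(\bar q)$, and (4.1) requires only the value of $L$ at $\min(y,\min q+B)$.

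Next, $P^{\pm,\mathrm{DF}}(q)_k=P^\pm(q')_k$, where $q'$ is obtained from $q$ by making its $k$-th entry sufficiently large. By (4.1), this involves $L$ only when $k$ lies in the first block. In that case $L$ is evaluated at $\min(y,\theta_k+B)$, where $\theta_k=\min_{l\ne k}q_l$. We have $\theta_k=\min q$ for all but at most one $k$, so one further value of $L$ suffices.

(2) By Proposition 1, we have $\|(\xi,y)\|_H\le B$ and $T(\xi,y)<(\xi,y)$. By (4.1), this gives $L(y)<\xi$ and $\xi<y$.

(3) If $L(z)=z-1$, then (4.1) gives $T(q)=q-\frac12$ for $q=(z-\frac12,z)$. If $L(z)=z$, it gives $T(q)=q$ for $q=(z,z)$. In the latter case, $T(u)\le u-\nu$ would imply $q\le u-\nu+\max(q-u)$ by (2.1), which is impossible for $\nu>0$. $\square$

Odd dimensions are handled by repeating the last coordinate of every data point. For $q\in\mathbb R^{2n+1}$, let $\tilde q\in\mathbb R^{2n}$ be obtained by replacing its last two entries with their minimum. The new projections at $q$ are the old ones at $\tilde q$, with the last entry repeated. The same holds for the diagonal-free operators, except that their last two entries are capped at $q_{2n+1}$ and $q_{2n}$ respectively. So one old query simulates a new one, and $q$ separates with margin $\nu$ if and only if $\tilde q$ does.

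### 4.2. Deterministic algorithms.

For the rest of this section, let $d\ge4$ and $\kappa\ge6$, and set
$$n=\lfloor d/2\rfloor,\qquad N=\lfloor(\kappa-2)/4\rfloor .$$
By the preceding paragraph, we may assume $d=2n$ in the constructions. After scaling, we may also assume $\gamma=1/2$ and $R=B=\kappa/2\ge2N+1$.

**Proposition 8.** *There is an absolute constant $c>0$ such that, for $d\ge4$ and $\kappa\ge6$,*
$$Q(d,\kappa)\ \ge\ \tfrac13\,\tau(n,N)\ \ge\ c\,d\log(1+\kappa/d).$$
*The same bound holds for deterministic algorithms that only distinguish datasets separable with margin $\gamma$ from datasets with no separating apex. Both bounds hold for datasets of $O(d^2\log\kappa)$ points.*

*Proof.* Write $\tau=\tau(n,N)$. Suppose that a correct algorithm uses at most $k$ queries, with $2k+2\le\tau$. We simulate it using Proposition 7(1), and we supply the required values of $L$ by Algorithm 1, with the rule of Proposition 6. This takes at most $2k$ rounds. When the algorithm returns $q$, we use one more round to compute $T(q)=(\xi,y)$, and a last round to query $y$.

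Consider the dataset attached to the final transcript. By Proposition 2, the simulation is a true run of the algorithm on this dataset. By Propositions 3 and 6, some $z\in[0,2N]^n$ satisfies $L(z)=z-1$, so the dataset is separable with margin $1/2$. Thus $q$ is a separating apex, and Proposition 7(2) gives $L(y)<y$. This contradicts Proposition 3, because $y$ was queried. Hence $2k+1\ge\tau$.

We also have $k\ge1$. Indeed, suppose that the algorithm returns a fixed apex $a$, and let $a_i=\min a$. Writing $\mathbf 1_i$ for the $i$-th unit vector, take the classes $\{R\mathbf 1_i\}$ and $\{0\}$. They are separated with margin $R/2$ by their midpoint. They are not separated by $a$, since both lie in its sector $i$. Therefore $3k\ge2k+1\ge\tau$.

For the decision problem, suppose that $2k\le\tau$, and run the same simulation without the last two rounds. It produces a dataset separable with margin $1/2$. Since $L(z)\le z=U(z)$, appending $(z,z)$ gives another consistent transcript. Its dataset yields the same answers, and it has no separating apex by Proposition 7(3). So the algorithm errs on one of the two datasets.

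Finally, $n\ge d/10$ and $N\ge\kappa/10$. The function $n\log(1+N/n)$ is increasing in both variables and homogeneous of degree one, so Proposition 6 gives the second inequality. The datasets have at most $n(\tau+5)=O(d^2\log\kappa)$ points. $\square$

### 4.3. Randomized algorithms.

The preceding datasets depend on the queries, so they say nothing about randomized algorithms. For these we use a fixed family of datasets. An answer may now identify a sector, which costs a factor $\log d$ in the bound.

**Proposition 9.** *Let $d\ge4$ and $\kappa\ge6$. Suppose that a randomized algorithm makes at most $k$ queries, and finds a separating apex with probability at least $1/2$ on every dataset of radius $R$ separable with margin $\gamma$. Then*
$$2k+2\ge(n-1)\,\frac{\log(N/(2n))}{\log(2n)} .$$
*In particular, $k=\Omega\big(d\log(\kappa/d)/\log d\big)$ once $\kappa/d$ exceeds a sufficiently large absolute constant.*

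*Proof.* For $z\in Z$, consider the transcript formed by the pairs $(z+\mathbf 1_j,z)$ for $j\in[n]$. With $w=z-y$, its lower envelope is
$$L_z(y)=y+\max\big(-1,\ w-\max(\max w,\ \min w+1)\big).$$
Thus $L_z(z)=z-1$. Moreover, $L_z(y)<y$ forces $\|z-y\|_H<1$, which for a given $y$ holds for at most one $z\in Z$. Apply Proposition 7 and fix the random choices by averaging. We obtain a deterministic procedure that evaluates $L_z$ at $t=2k+1$ points and identifies $z$ for at least half of all $z\in Z$.

The value $L_z(y)$ is determined by $y$ and $\operatorname{Top}(w)$. Indeed, for $i,j\in\operatorname{Top}(w)$, the difference $z_i-z_j$ is the unique even integer at distance less than $1$ from $y_i-y_j$. If $\operatorname{Top}(w)=[n]$, this determines $z$. Otherwise $\|w\|_H\ge1$, so $L_z(y)-y$ equals $w-\max w$ on $\operatorname{Top}(w)$ and $-1$ elsewhere.

We now count the possible sequences of sets $\operatorname{Top}(w)$. Join two indices when they have appeared together in an earlier set. The differences $z_i-z_j$ are then known within each connected component. To describe the next set, list one of its elements from each component that it meets. The list determines the differences between the listed coordinates. It therefore determines $w$ on the union of these components up to a constant, and hence $\operatorname{Top}(w)$.

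A list of length $\ell$ reduces the number of components by $\ell-1$. So the $t$ lists have at most $t+n-1$ entries in total. After marking the last entry of each list and padding, we obtain at most $(2n)^{t+n-1}$ sequences. Each sequence leads to one output, so
$$(2n)^{t+n-1}\ge N^{n-1}/2.$$
Hence $(2n)^{t+1}\ge(N/(2n))^{n-1}$, which is the claimed bound. $\square$

## 5. Upper bounds and fixed points

The next observation relates separation to approximate fixed points. We use it for an upper bound on the first problem and for a lower bound on the second.

**Proposition 10.** *Let $G$ be a Shapley operator with $G(u)\le u-\gamma$ for some $u\in[0,R]^n$ and $\gamma>0$. The map*
$$f(x)=\min\big(R,\ \max(0,\ G(x)+2\gamma/3)\big)$$
*is an order-preserving, sup-norm nonexpansive self-map of $[0,R]^n$. If $x\in[0,R]^n$ satisfies $\|f(x)-x\|_\infty\le\gamma/6$, then $G(x)\le x-\gamma/2$.*

*Proof.* The first assertion follows from (2.1). Let $m=\max(x-u)$, attained at $i$. By (2.1),
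$$G(x)+2\gamma/3\le u+m-\gamma/3.\tag{5.1}$$
Therefore $x_i-\gamma/6\le f(x)_i\le\max(0,x_i-\gamma/3)$. This forces $x_i\le\gamma/6$, and so $m\le\gamma/6$. By (5.1), the truncation at $R$ is then inactive. Hence $G(x)+2\gamma/3\le f(x)\le x+\gamma/6$. $\square$

**Proposition 11.** *If a dataset of radius $R$ is separable with margin $\gamma$, then an apex with margin $\gamma/2$ can be found deterministically with at most $\min\big(\lceil2\kappa\rceil,\ 2d\log_2(24\kappa)+1\big)$ queries.*

*Proof.* By Proposition 1, some $u\in[0,R]^d$ satisfies $T(u)\le u-\gamma$.

The first bound uses value iteration, as in [3]. Let $K=\lceil2\kappa\rceil$, $y^0=0$ and $y^{j+1}=T(y^j)+\gamma/2$. By induction $y^j\le u-j\gamma/2$, so $y^K\le y^0$. For $a=\min(y^0,\dots,y^{K-1})$, we get
$$T(a)+\gamma/2\le\min(y^1,\dots,y^K)\le a .$$

For the second bound, rescale the map of Proposition 10 to the unit cube. Then apply the method of [6], recalled in Appendix A, with $\varepsilon=1/(6\kappa)$. $\square$

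One more query yields the assignment of sectors. The second bound counts queries only, and we make no claim about the time needed to choose them.

**Proposition 12.** *Let $n\ge2$ and $0<\varepsilon\le1/24$. Suppose that a deterministic algorithm finds $x\in[0,1]^n$ with $\|g(x)-x\|_\infty\le\varepsilon$ for every order-preserving map $g:[0,1]^n\to[0,1]^n$ that is $(1-\varepsilon)$-Lipschitz in the sup-norm. Then its worst-case number of evaluations of $g$ is at least*
$$\tau\big(n,\lfloor1/(24\varepsilon)\rfloor\big)=\Omega\Big(n\log\Big(1+\frac1{n\varepsilon}\Big)\Big).$$
*If moreover $\varepsilon\le n^{-1-\delta}$ for a fixed $\delta>0$, the deterministic query complexity of this problem is $\Theta(n\log(1/\varepsilon))$.*

*Proof.* Let $N=\lfloor1/(24\varepsilon)\rfloor$, $R=2N$ and $\gamma=1$. Let $f$ be the map of Proposition 10 for $G=L$, and put
$$g(x)=(1-\varepsilon)f(Rx)/R.$$
This map belongs to the stated class, and each of its values is computed from one value of $L$.

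Suppose that the algorithm makes fewer than $\tau(n,N)$ evaluations. Supply the values of $L$ by Algorithm 1, with the rule of Proposition 6. When the algorithm returns $x$, use one more round to query $Rx$. The final operator satisfies $L(z)=z-1$ for some $z\in[0,R]^n$, and correctness of the algorithm gives
$$\|f(Rx)-Rx\|_\infty\le2\varepsilon R\le1/6.$$
Proposition 10 then gives $L(Rx)<Rx$, which contradicts Proposition 3. The matching upper bound is in Appendix A. $\square$

## 6. Concluding remarks

For deterministic training through tropical projections, value iteration uses an optimal number of evaluations when $\kappa\le d$, and the cutting method does so when $\kappa\ge d^{1+\delta}$, both up to constant factors. Two questions remain open. The first is the exact order of $Q(d,\kappa)$ when $\kappa/d$ tends to infinity more slowly than every power of $d$. The second is whether randomization can really save the factor $\log d$ between Propositions 8 and 9.

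## Appendix A. The cutting method

We give a volume version of the argument of Chen, Li and Yannakakis [6]. Let $f:[0,1]^n\to[0,1]^n$ be nonexpansive in the sup-norm $\|\cdot\|$, and let $0<\varepsilon\le1$. We find $x$ with $\|f(x)-x\|\le\varepsilon$ in at most $2n\log_2(4/\varepsilon)+1$ evaluations.

Let $\eta=\varepsilon/2$, and let $z^*$ be the fixed point of the contraction $g=(1-\eta)f$. We maintain a measurable set $S$, initially the whole cube, and we query a minimizer $x$ over the cube of
$$\Phi(x)=\int_S\|z-x\|\,dz .$$
Clipping a point to the cube does not increase $\Phi$, so $x$ is also a minimizer over $\mathbb R^n$. The $2n$ pyramids
$$\Pi_i^\pm=\{z:\pm(x_i-z_i)=\|z-x\|\}$$
partition $\mathbb R^n$ up to a null set. By dominated convergence,
$$0=\partial_i\Phi(x)=\operatorname{vol}(S\cap\Pi_i^+)-\operatorname{vol}(S\cap\Pi_i^-).$$

If $\|g(x)-x\|\le\varepsilon/2$, then $\|f(x)-x\|\le\varepsilon$, and we stop. Otherwise, choose signs $s_i$ with $s_i(g(x)_i-x_i)\ge0$, and remove every pyramid $\Pi_i^{s_i}$ from $S$. This halves the volume of $S$.

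In the latter case, $r=\|x-z^*\|$ exceeds $\varepsilon/4$, because $\|g(x)-x\|\le2r$. For every $i$,
$$s_i(x_i-z^*_i)\le s_i(g(x)_i-z_i^*)\le(1-\eta)r .$$
If $\|z-z^*\|<\eta r/2$, it follows that
$$s_i(x_i-z_i)<r-\eta r/2<\|z-x\|,$$
so $z$ is not removed. Hence $S$ always contains the points of the cube at distance less than $\varepsilon^2/16$ from $z^*$, and its volume is at least $(\varepsilon^2/16)^n$. There are therefore at most $2n\log_2(4/\varepsilon)$ unsuccessful queries. $\square$
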